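# Exact Conic Programming Relaxations with Dimension-Free Block Size for Convex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a feasible program with a convex polynomial objective and finitely many convex polynomial inequality constraints, all of degree at most an even number $d\ge4$. We show that it has an exact semidefinite relaxation whose matrix blocks have order $\lfloor d/4\rfloor+1$, whatever the number of variables. Neither sum-of-squares convexity nor a constraint qualification is needed, and one cone of certificates serves all affine perturbations of the data. For $d\le6$ the relaxation is a second-order cone program. Under a closedness or Slater condition, the result extends to a constraint in any closed convex cone, provided that the constraint map is convex with respect to a polyhedral subcone. The proof rests on a new Positivstellensatz, which also gives the epigraph of every convex polynomial of degree at most $d$ a lifted representation with blocks of the same order. The number of blocks is finite, but we do not bound it.

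**Keywords** Convex polynomial optimization · Exact relaxations · Second-order cone programming · Semidefinite extension degree

**Mathematics Subject Classification** 90C22 · 90C25 · 14P10

## 1 Introduction

A convex polynomial cone program minimizes a convex polynomial $f$ on $\mathbb R^n$ subject to $G(x)\in-K$, where $K$ is a closed convex cone and $G$ is a $K$-convex polynomial map. Programs with convex polynomial inequalities, second-order cone constraints or linear matrix inequalities are all of this form.

Exact relaxations are known when convexity has a sum-of-squares (SOS) certificate. Extending results of Lasserre [2], Helton and Nie [3] and Nie [4], Jeyakumar and Li [1, Theorem 3.1] proved that a single SOS constraint gives the optimal value if $f$ is SOS-convex, $G$ is $K$-SOS-convex and a closedness condition holds. Convex polynomials need not be SOS-convex [5]. Without that hypothesis the relaxation can fail, because some convex forms are not sums of squares [6]. General convex polynomials can be minimized approximately over polyhedra by the ellipsoid method [7], but this yields no conic formulation.

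The relaxation in [1] has a matrix block of order $\binom{n+d/2}{n}$ for data of degree $d$. The SOS cone has no description by smaller blocks, however many are allowed [8]. Even the $3\times3$ positive semidefinite cone is not second-order cone representable [9]. Exact second-order cone relaxations are known under a diagonal dominance condition stronger than SOS-convexity [10]. The closest general results are due to Scheiderer. He obtained second-order cone representations for closed convex semialgebraic sets in the plane [11], and for compact ones with Nash-smooth boundary of strictly positive curvature [12]. Sets defined by convex polynomials may be unbounded and have degenerate curvature, and general convex semialgebraic sets need not have any semidefinite representation [13].

Our aim is to remove SOS-convexity and, at the same time, to make the block order independent of $n$. Throughout, $d\ge4$ is even and
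$$\kappa=\lfloor d/4\rfloor+1 .$$

- (i) For every convex polynomial $f$ of degree at most $d$, we write $f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ as a finite sum of terms $\langle u(x),v(y)\rangle^2$, with semialgebraic maps $u,v:\mathbb R^n\to\mathbb R^\kappa$ (Theorem 2.1).
- (ii) We obtain exact relaxations with blocks of order $\kappa$ for feasible programs of degree at most $d$ in which $f$ is convex and $G$ is convex with respect to a polyhedral subcone of $K$. We assume the closedness or Slater condition of [1], and neither when $K$ is polyhedral. A version allowing SOS-convex summands contains [1, Theorem 3.1]. For inequality constraints and $d\le6$, we get exact second-order cone relaxations.
- (iii) We represent the epigraphs of such maps $G$ by one constraint in $K$ and linear matrix inequalities of order at most $\kappa$, with no regularity condition.

The block order is an improvement on [1] even for SOS-convex data. Our certificate cone depends on the nonlinear part of the data, so there is no conflict with [8]. We obtain it by compactness and make no claim about running time.

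The proof uses Scheiderer's method of tensor evaluation [11,12], a sparse Positivstellensatz of Averkov and Scheiderer [14], and Schulz's normal form for convex functions of finite type [15]. Our induction adapts the Tschirnhaus transformations and weighted rescalings used in resolution of singularities. The main new steps are Propositions 2.1 and 2.2.

Section 2 introduces the class of constraint maps and proves the Positivstellensatz. Section 3 derives the relaxations, and Section 4 the conic representations.

## 2 Polyhedral Conic Convexity and Positivstellensatz

Let $K\subseteq\mathbb R^m$ be a closed convex cone with dual cone $K^\oplus$. We write $S^\kappa_+$ for the positive semidefinite matrices of order $\kappa$, and $\Sigma_d^2$ for the SOS polynomials of degree at most $d$. Semialgebraic functions need not be continuous. For a polynomial $g$, put
$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
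Then $g$ is SOS-convex exactly when $D_g$ is SOS [5]. A polynomial map $G$ is $K$-convex (respectively $K$-SOS-convex) if $\langle\lambda,G\rangle$ is convex (respectively SOS-convex) for all $\lambda\in K^\oplus$.

**Definition 2.1** A polynomial map is *polyhedrally $K$-convex* if it is $P$-convex for some polyhedral cone $P\subseteq K$.

*Example 2.1*

- (a) If $K$ is polyhedral, every $K$-convex polynomial map is polyhedrally $K$-convex.
- (b) For any $K$, the class contains $A(x)+\sum_l f_l(x)k_l$, where $A$ is affine, $k_l\in K$ and the $f_l$ are convex polynomials.
- (c) Let $e\in\operatorname{int}K$ and let $G$ be $K$-convex of degree at most $d$. Then $G_\epsilon=G+\epsilon(1+\|x\|^2)^{d/2}e$ is polyhedrally $K$-convex for all $\epsilon>0$. Indeed, the vectors $(1+\|x\|^2)^{1-d/2}\nabla^2G_\epsilon(x)[u,u]$ with $\|u\|=1$ lie in a compact subset of $\operatorname{int}K$, hence in a polytope inside $K$.

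### 2.1 Sums of Squares of Low-Rank Tensors

We use standard real algebraic geometry [20]. In a real closed field containing $\mathbb R$, write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a\sim b$ if also $b\lesssim a$. Write $a\ll b$ if $b\lesssim a$ fails. An element is *bounded* if $a\lesssim1$ and *infinitesimal* if $a\ll1$. A bounded $a$ differs infinitesimally from a unique real number $\bar a$, its *residue*. These terms apply coefficientwise to vectors, matrices and polynomials. The letters $C,C_\epsilon,\epsilon,\delta$ denote positive real numbers.

Fix real closed fields $R,R'\supseteq\mathbb R$, viewed as the two factors of $R\otimes_{\mathbb R}R'$. Primed letters belong to $R'$. A *pair* $a$ consists of $a\in R$ and $a'\in R'$, and $\Delta a=a-a'$. Operations on pairs act on both members.

Write $\theta\succeq0$ if $\theta$ is a sum of squares of tensors of rank at most $\kappa$. The resulting preorder is preserved by addition and by multiplication by $ab'$ with $a,b'\ge0$. For $\mathcal E\succeq0$, define
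$$O(\mathcal E)=\{\theta:\pm\theta\preceq C\mathcal E\text{ for some }C\},\qquad o(\mathcal E)=\{\theta:\pm\theta\preceq\epsilon\mathcal E\text{ for all }\epsilon\}.$$
Write $\mathcal E\asymp\mathcal F$ if $\mathcal E\in O(\mathcal F)$ and $\mathcal F\in O(\mathcal E)$.

Let $\mathcal B$ be the subring generated by the bounded elements of $R$ and $R'$. Let $\mathfrak M$ be the kernel of its residue map to $\mathbb R$. For a vector pair $a$, let $[\Delta a]$ be the $\mathcal B$-module generated by the $\Delta a_i$, and put $|\Delta a|^2=\sum_i(\Delta a_i)^2$.

**Lemma 2.1** (Rules of calculation)

- (a) *For $\beta\in\mathcal B$ there is $C$ such that $\pm\theta\preceq\mathcal E$ always implies $\pm\beta\theta\preceq C\mathcal E$. If $\beta\in\mathfrak M$, every $C$ works.*
- (b) *If $\theta\in[\Delta a][\Delta b]$, then $\pm\theta\preceq\epsilon|\Delta a|^2+C_\epsilon|\Delta b|^2$ for every $\epsilon$.*
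- (c) *For a pair $\eta$ and a bounded pair $b$,*
$$(\Delta\eta)^2+(\Delta(\eta b))^2\asymp(\Delta\eta)^2+\eta'^2(\Delta b)^2,$$
$$\pm\eta'\Delta\eta\,\Delta b\preceq\epsilon\eta'^2(\Delta b)^2+C_\epsilon(\Delta\eta)^2 .$$
*The same holds with the weight $\eta$ in place of $\eta'$.*
- (d) *For a nonnegative pair $t$ and an integer $p\ge1$, we have $(\Delta t^p)^2\succeq t^{2p-2}(\Delta t)^2$. If $t$ is infinitesimal and $\alpha>\beta>0$ are rational, then $(\Delta t^\alpha)^2\in o((\Delta t^\beta)^2)$.*

*Proof* If $a$ lies in $R$ or $R'$ and $|a|\le C$, then
$$2(C\mathcal E\pm a\theta)=(C+a)(\mathcal E\pm\theta)+(C-a)(\mathcal E\mp\theta).$$
Taking products and sums gives (a).

A real linear combination of differences is a difference, so it has rank at most two. Hence $\pm2\Delta a_i\Delta b_j\preceq\epsilon(\Delta a_i)^2+\epsilon^{-1}(\Delta b_j)^2$, and (b) follows from (a).

For (c), use $\eta'\Delta b=\Delta(\eta b)-b\Delta\eta$. Square this identity, or multiply it by $\Delta\eta$, and apply (b).

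Finally, $(\Delta t^p)^2\asymp(\Delta t)^2\sum_{i+j=2p-2}t^it'^j$, and the exact expansion has positive integer coefficients. This gives (d), after replacing $t$ by a suitable root for the second assertion. □

The next lemma and its proof are essentially from [14].

**Lemma 2.2** *Let $\psi(z)=\sum_\beta\psi_\beta z^\beta$ have real coefficients, rational exponents and at most $2\kappa$ terms. If $\psi\ge0$ on $(0,\infty)$, then $\psi(\tau/\tau')\succeq0$ for every positive pair $\tau$.*

*Proof* After a substitution and multiplication by a power, $\psi$ is a polynomial. We may assume that it spans an extreme ray of the cone of polynomials nonnegative on $(0,\infty)$ with its support. Suppose it has $l+1$ terms.

Then $\psi$ has $l$ positive zeros $\zeta_i$, counted with multiplicity. Descartes' rule excludes more. With fewer, some nonproportional $\tilde\psi$ supported on the same monomials would share these zeros. The ratio $\tilde\psi/\psi$ would be bounded on $(0,\infty)$, contradicting extremality.

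Descartes' rule also shows that the zeros determine $\psi$ up to a scalar. By the bialternant formula, $\psi$ is therefore a positive multiple of $S(z,\zeta)\prod_i(z-\zeta_i)$, where $S$ is a Schur polynomial and so has nonnegative coefficients. All multiplicities are even, so the product is the square of a polynomial of degree $l/2\le\kappa-1$. □

In particular, for a nonnegative pair $\tau$ and rational $0\le\beta<1$,
$$0\preceq\tau^\beta\tau'^{1-\beta}\preceq\epsilon\tau+C_\epsilon\tau'.\tag{1}$$

### 2.2 From Pointwise Estimates to Certificates

A Nash germ at a real point can be evaluated at any bounded vector with that residue.

**Lemma 2.3** *Let $p$ be a bounded vector pair with $\bar p=\bar p'$, let $w$ be an infinitesimal vector pair, and let $W\in R$. Let $F=\sum_jF_j(p)w^j$ be a Nash germ at $(\bar p,0)$. If $W^2|\Delta w|^2$ and all $W^2(\Delta F_j(p))^2$ lie in $O(\mathcal E)$, then so does $W^2(\Delta F(p,w))^2$.*

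*Proof* First regard $p,w,p',w'$ as variables. In the formal power series ring, the ideal generated by $\Delta w$ and the $\Delta F_j$ is closed, so it contains $\Delta F$. Finitely many $F_j$ suffice.

These germs and $F$ lie in a local étale extension $A$ of the local ring of affine space [20, Chapter 8]. The localization of $A\otimes A$ at the base point is Noetherian, and its completion is that power series ring. By faithful flatness, the ideal membership holds in this localization.

Clearing a denominator and evaluating gives $\beta\,\Delta F\in[\Delta w,\Delta F_j]$ for some $\beta\in1+\mathfrak M$. Square, multiply by $W^2$, and apply Lemma 2.1(a),(b). □

We also need a local form of the preparation theorem [18,19].

**Lemma 2.4** *Let $(u,y)\in R^{N-1}\times R$ have algebraically independent entries. Let $L_0\subset L$ be the real closures of $\mathbb R(u)\subset\mathbb R(u,y)$. For $\vartheta\in L_0$, call $c|y-\vartheta|^\alpha$, with $c\in L_0$ and $\alpha\in\mathbb Q$, a monomial. Let $H_\vartheta$ be the ring of values of Nash germs at tuples of bounded monomials.*

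*Given finitely many $a\in L$, there is $\vartheta$ such that each $a$ is a monomial times a unit of $H_\vartheta$. Consequently $(y-\vartheta)\partial_ya\lesssim a$. If $|y-\vartheta|$ is minimal for $\lesssim$, then $\vartheta$ works for all $a\in L$.*

*Proof* Suppose that $|y-\vartheta|$ is minimal. It is not $\sim$ to an element of $L_0$, since otherwise taking a residue would improve $\vartheta$. Thus every nonzero sum of monomials with distinct exponents has one dominant term. In this case put $L_1=L_0(|y-\vartheta|^{\mathbb Q})$ and $H=H_\vartheta$.

Suppose instead that no minimal choice exists. If $y-\vartheta_1\ll y-\vartheta$, then
$$y-\vartheta=(\vartheta_1-\vartheta)\Big(1+\frac{y-\vartheta_1}{\vartheta_1-\vartheta}\Big),$$
so $H_\vartheta\subseteq H_{\vartheta_1}$. Each irreducible polynomial $y-c$ or $(y-c)^2+e^2$ over $L_0$ lies in $L_0H_\vartheta^\times$ once $\vartheta$ is close enough to $y$. In this case put $L_1=L_0(y)$ and $H=\bigcup H_\vartheta$.

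In both cases the assertion holds for elements of $L_1$. This valued field has divisible value group and residue field $\mathbb R$, so its henselization is real closed [21] and equals $L$. The local ring $H$ contains the bounded elements of $L_1$ and is henselian by the implicit function theorem. Hence it contains all bounded elements of $L$. Since $L$ and $L_1$ have the same value group, the factorization follows. The chain rule gives the derivative bound. □

A *wall function* on $\mathbb R^N$ has the form $\pm(x_i-\varphi)$, where $\varphi$ is a Lipschitz semialgebraic function of the other variables. We use Lipschitz cell decomposition [16,17] in the following form, with the cell walls extended by McShane's formula. Every semialgebraic set is a finite union of cells, each defined by sign conditions on finitely many wall functions. A cell that is not open lies in the zero set of a wall function. On an open cell, every $C^1$ function with bounded gradient is Lipschitz.

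A *joint embedding* is a choice of $\mathbb R$-embeddings of $R$ and $R'$ into one real closed field. It assigns a value to each tensor.

**Proposition 2.1** (Lipschitz estimates have certificates) *Let $a$ be a pair and $x$ a vector pair. If $(\Delta a)^2\lesssim|\Delta x|^2$ in every joint embedding, then $(\Delta a)^2\in O(|\Delta x|^2)$.*

*Proof* Call a pair $b$ *tame with weight $W$* if $W^2(\Delta b)^2\in O(|\Delta x|^2)$, and *tame* if this holds with $W=1$. Sums of tame pairs are tame. By Lemma 2.1(c), if $W$ is tame and $b$ is bounded, then $b$ is tame with weight $W$ exactly when $Wb$ is tame.

*Reduction to a Lipschitz function.* There are real semialgebraic sets $U,U'$, whose extensions contain $(x,a)$ and $(x',a')$, and a constant $C$, such that
$$|b-b'|\le C\|\xi-\xi'\|\quad\text{for }(\xi,b)\in U,\ (\xi',b')\in U'.$$
Otherwise the compactness theorem, applied to the diagrams of $R$ and $R'$, would give a joint embedding violating the hypothesis.

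Put $\phi(\xi)=\inf_{(\xi',b')\in U'}(b'+C\|\xi-\xi'\|)$. Let $\chi_1,\chi_2$ be the distances to the projections of $U'$ and $U$, respectively. These functions are Lipschitz and semialgebraic, and
$$|a-\phi(x)|\le2C\chi_1(x),\qquad|a'-\phi(x')|\le2C\chi_2(x'),\qquad\chi_1(x')=\chi_2(x)=0.$$
It therefore suffices to show that $a=\phi(x)$ is tame for every Lipschitz semialgebraic $\phi:\mathbb R^N\to\mathbb R$.

We use induction on $N$, the case $N=0$ being trivial. Wall functions are tame by induction. Given a wall function $\varrho=\pm(y-\varphi(u))$, put $a_0=\phi(u,\varphi(u))$. Then $a_0$ is tame and $a-a_0\lesssim\varrho$. If $\varrho\ge0\ge\varrho'$, then $(\Delta\varrho)^2\succeq\varrho^2+\varrho'^2$, and $a$ is tame.

We may thus assume that each wall function has the same nonzero sign at $x$ and $x'$. Then $x$ has algebraically independent entries and satisfies the same semialgebraic conditions as $x'$. Every element of the real closure $L$ of $\mathbb R(x)$ therefore defines a pair. Cell decomposition gives two facts.

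- (W1) For each nonempty nowhere dense semialgebraic $Z$, some wall function satisfies $\varrho(x)\lesssim\operatorname{dist}(x,Z)$.
- (W2) An element of $L$ that depends on only $N-1$ of the variables and has bounded gradient is tame. Indeed, it is the value of a Lipschitz function of those variables.

*Case A: some wall function $\varrho=\pm(y-\varphi(u))>0$ is minimal for $\lesssim$ at $x$.* By (W1), the choice $\vartheta=\varphi(u)$ is minimal in Lemma 2.4. Hence $(a-a_0)/\varrho\in H_\vartheta$. By Lemma 2.3, with no variables $p$, it suffices to show that bounded monomials are tame with weight $\varrho$. Each nonzero one is, up to sign, a positive integer power of a bounded element
$$t=c\quad\text{or}\quad t=(c/\varrho)^{\pm1/k},\qquad0<c\in L_0,\ k\in\mathbb N.$$

If $N\ge2$, apply Lemma 2.4 and (W1) to each variable of $u$. This gives a wall function $\ell(u)>0$ with $\ell\nabla c\lesssim c$. Minimality gives $\varrho\lesssim\ell$, and in fact $\varrho\ll\ell$ because $\ell\in L_0$. If $N=1$, put $\ell=1$. In that case $\Delta$ vanishes on $L_0=\mathbb R$.

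If $t=c$, then $\ell c$ has bounded gradient and (W2) applies. Otherwise put $h=(\varrho/\ell)^{1/k}$. Let $e=(c/\ell)^{1/k}$ if this is bounded, and let $e$ be its inverse if not. By (W2), $e$ is tame with weight $\ell$. The same is true of $h^k=\varrho/\ell$. Using Lemma 2.1(d), we see that $e$ and $h$ are both tame with weight $\ell h^{k-1}=\varrho/h$.

Now $t$ is $e/h$, or $h/e$ with $h\lesssim e$, or $eh$ with $h\ll1$. The respective identities
$$h\Delta t=\Delta e-t'\Delta h,\qquad e\Delta t=\Delta h-t'\Delta e,\qquad\Delta t=e\Delta h+h'\Delta e$$
show that $t$ is tame with weight $\varrho$.

*Case B: no wall function is minimal.* For each variable $x_i$, choose $\vartheta_i$ as in Lemma 2.4 for $a$ and its first partial derivatives. These derivatives are bounded. By (W1), there is a wall function $\ell_1>0$ with $\ell_1\lesssim x_i-\vartheta_i$ for all $i$. Choose a wall function $\varrho=y-\varphi(u)\ll\ell_1$, and put
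$$\ell=\ell_1(u,\varphi(u))\sim\ell_1,\qquad w=\varrho/\ell .$$
Then $\ell$ is tame, and $w$ is infinitesimal and tame with weight $\ell$.

Let $\mathcal H$ be the ring of values $F(p,w)$ of Nash germs, where $p$ is a bounded vector over $L_0$. For the $\vartheta$ belonging to the variable $y$, we have $y-\vartheta=(\varphi-\vartheta)(1+cw)$ with $c\in L_0$ bounded. Thus $a=c_1F(p,w)$ with $c_1\in L_0$, and all first partial derivatives of $a$ lie in $\mathcal H$.

Elements of $L_0\mathcal H$ have well-defined Taylor series in $w$. Indeed, two Nash functions on an interval of $L_0$ that agree at the transcendental element $w$ coincide. Let $\sum_ja_jw^j$ be the series of $a$, where we now use $a_0$ for its constant term.

In the coordinates $(u,w)$ we have $y=\varphi+\ell w$. The chain rule gives $\partial_{u_i}a\in\mathcal H$ and $\partial_wa\in\ell\mathcal H$. Hence every $a_j$ has bounded gradient and is tame by (W2). Also $a_j/\ell$ is bounded for $j\ge1$, and so it is tame with weight $\ell$.

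By faithful flatness, $F-F_0$ is a finite combination of the $F_j$, $j\ge1$, with Nash germs as coefficients. Therefore $(a-a_0)/\ell\in\mathcal H$. Lemma 2.3 shows that this element is tame with weight $\ell$. Hence $a$ is tame. □

Call $\mathcal E\succeq0$ a *gauge* if $\mathcal E\asymp|\Delta x|^2/\rho'^2$ for a vector pair $x$ having a positive pair $\rho$ among its entries. Zero is a gauge. A bounded pair $a$ is *controlled* by $\mathcal E$ if $(\Delta a)^2\in O(\mathcal E)$.

**Corollary 2.1** *Let $\mathcal E$ be a gauge and $a$ a bounded pair. If $(\Delta a)^2\lesssim\mathcal E$ in every joint embedding, then $a$ is controlled by $\mathcal E$. Moreover, for any bounded pair $a$, the tensor $\mathcal E+(\Delta a)^2$ is a gauge, and so is $(\mathcal E+(\Delta a)^2)/a'^2$ if $a$ is positive.*

*Proof* Apply Proposition 2.1 to $\rho a$, and then Lemma 2.1(c). For the last assertions, append $\rho a$ to $x$ and use Lemma 2.1(c) again. □

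### 2.3 Types of Strictly Convex Polynomials

Recall that a convex function on $\mathbb R^n$ that is affine on a line is affine, with the same slope, on every parallel line. In particular, a nonnegative convex polynomial that vanishes only at $0$ is strictly convex.

Given even integers $2\le q_1\le\dots\le q_n$, put
$$\Lambda=\operatorname{diag}(1/q_i),\qquad\tau^\Lambda=\operatorname{diag}(\tau^{1/q_i}),\qquad g^{[\tau]}(u)=g(\tau^\Lambda u)/\tau .$$
The *weight* of $w^\alpha$ is $|\alpha|=\sum_i\alpha_i/q_i$. Let $r$ be the number of $q_i$ equal to $2$. A polynomial is *reduced* if it has no affine part and contains no monomial $w_i^{q_i-1}$ or $w_i^{q_i-1}w_j$ with $j>i$.

Let $g$ be a real convex polynomial with $g(0)=0$ and $g>0$ elsewhere. By convexity,
$$V_k=\{u:g(tu)\text{ vanishes to order at least }k\text{ at }t=0\}$$
is a subspace. The *type* of $g$ is the sequence $q$ with $\dim V_k=\#\{i:q_i\ge k\}$. The type of a strictly convex polynomial $h$ at a point $p$ is the type of $D_h(p+\cdot,p)$. We order types lexicographically. For fixed $n$ and $d$ there are finitely many.

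**Lemma 2.5** (Normal forms; cf. [15]) *Let $g$ be as above.*

- (a) *Let $q$ be the type of $g$. In suitable linear coordinates, $g$ is reduced and all its monomials have weight at least one.*
- (b) *In suitable linear coordinates, with $q_i=\deg_tg(te_i)$, all monomials of $g$ have weight at most one.*

*In both cases the part $g_*$ of weight one is convex and positive away from $0$.*

*Proof* For (a), choose a basis adapted to the $V_k$. Then
$$0\le g(\tau^\Lambda w)\le\frac1n\sum_ig(n\tau^{1/q_i}w_ie_i),$$
and the right side is at most a constant times $\tau$ as $\tau\to0$. So all weights are at least one, and $g_*=\lim g^{[\tau]}$ is convex and nonnegative.

The zero set of $g_*$ is a $\Lambda$-invariant subspace. It contains no eigenvector of $\Lambda$, since $g$ has order exactly $q_i$ along an eigenvector with eigenvalue $1/q_i$. Hence it is $\{0\}$.

A monomial $w_i^{q_i-1}w_j$ with $j>i$ can occur only if $q_j=q_i$. Such monomials are removed by shears among variables of equal weight, for $i=1,2,\dots$ in turn.

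For (b), use the subspaces $\{u:\deg_tg(tu)\le k\}$ and let $\tau\to\infty$. □

**Lemma 2.6** (Decrease of type) *Let $h$ be a real reduced convex polynomial whose monomials have weight at most one. Suppose that its part $h_*$ of weight one is positive away from $0$, and put $a_i=h_*(e_i)$. Then $h$ is strictly convex, and the following hold.*

- (a) *On $\{w_1=\dots=w_{i-1}=0\}$, the polynomial $h-a_iw_i^{q_i}$ has degree at most $q_i-2$ in $w_i$. In particular, $\partial_ih=2a_iw_i$ for $i\le r$.*
- (b) *If $p_1=\dots=p_r=0$, then the type of $h$ at $p$ is smaller than $q$, unless $p=0$ and $h=h_*$.*

*Proof* The polynomial $h$ grows superlinearly, so it is affine on no line and is strictly convex.

On the subspace in (a), let $b(w_{i+1},\dots,w_n)$ be the coefficient of $w_i^{q_i-1}$. A second directional derivative of $h$ in the later variables is nonnegative and has degree at most $q_i-1$ in $w_i$. This number is odd, so $b$ is affine. Since $h$ is reduced, $b=0$.

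For (b), suppose that $\tilde h=D_h(p+\cdot,p)$ has type $\tilde q\ge q$. The polynomial $\tilde h(te_1)$ has degree $q_1$, so it equals $a_1t^{q_1}$, and $\tilde q_1=q_1$. If $q_1>2$, its coefficient of $t^{q_1-1}$ is $q_1a_1p_1$. Thus $p_1=0$ in all cases.

Let $T$ be the lowest homogeneous part of $\tilde h$, which is convex. If $\tilde h$ has order greater than $q_1$ along $u$, then $T$ vanishes on $\mathbb Ru$, so $\partial_uT=0$. By (a), the coefficient of $w_1^{q_1-1}$ in $\partial_uT$ is $q_1a_1u_1$. Hence $u_1=0$. It follows that the restriction of $\tilde h$ to $\{w_1=0\}$ has type $(\tilde q_2,\dots,\tilde q_n)$.

Repeating the argument gives $p=0$ and $h(te_i)=a_it^{q_i}$ for all $i$. As in Lemma 2.5, all weights in $h$ are then at least one, so $h=h_*$. □

**Lemma 2.7** (Reduction in families) *Let $\bar g$ be in the form of Lemma 2.5(a). For $(g,w)$ near $(\bar g,0)$, with $\deg g\le d$, there are a vector $c$ and a unipotent upper triangular matrix $E$ with the following properties.*

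- *They are Nash functions of $(g,w)$, equal to $0$ and $I$ at $(\bar g,0)$. They are also Nash functions of $(g,c_1,\dots,c_r)$.*
- *The polynomial $\tilde g=D_g(c+E\,\cdot\,,c)$ is reduced.*
- *The point $\tilde w=E^{-1}(w-c)$ satisfies $\partial_i\tilde g(\tilde w)=0$ for $i\le r$.*

*Proof* Fix $c_1,\dots,c_r$. Match the coefficient of $w_i^{q_i-1}$ in $\tilde g$ with the unknown $c_i$, for $i>r$. Match the coefficient of $w_i^{q_i-1}w_j$ with $E_{ij}$.

At $(\bar g_*,0,I)$, the variation of $\tilde g$ is $\sum_l(\dot c_l+\sum_{j>l}\dot E_{lj}w_j)\partial_l\bar g_*$, up to an affine function. By Lemma 2.6(a), terms with $l>i$ do not affect the equations with index $i$. The term $l=i$ contributes $q_ia_i$ times the identity. So the Jacobian is block triangular and invertible.

It is then invertible at $\bar g^{[\epsilon]}$ for small $\epsilon$, and hence, by rescaling, at $\bar g$. The implicit function theorem gives $(c,E)$ as a Nash function of $(g,c_1,\dots,c_r)$.

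Finally, $\nabla\tilde g(\tilde w)=E^T(\nabla g(w)-\nabla g(c))$, and
$$\nabla^2\bar g(0)=\operatorname{diag}(2a_1,\dots,2a_r,0,\dots,0).\tag{2}$$
A second application of the implicit function theorem determines $c_1,\dots,c_r$. □

### 2.4 Certificates for Convex Polynomials

Call $(g,w,\mathcal E)$ *admissible* if it satisfies the following conditions.

- The pair $g$ consists of bounded convex polynomials of degree at most $d$ without affine part, and $\bar g=\bar g'$ is strictly convex.
- The vector pair $w$ is bounded, and $\mathcal E$ is a gauge.
- In every joint embedding with $\mathcal E\ll1$, there are a scalar $\lambda$, a matrix $M$ and a vector $b$ such that
$$g'(u)=\lambda g(Mu+b)+\text{an affine function},\qquad\lambda-1,\ M-I,\ b\ \lesssim\ \mathcal E^{1/2}.\tag{3}$$

Condition (3) is symmetric in $g$ and $g'$. By Corollary 2.1, it implies that the coefficients of $g$ are controlled by $\mathcal E$.

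**Proposition 2.2** *Let $(g,w,\mathcal E)$ be admissible, and let $\omega$ be the pair $\nabla g(w)$. For every $\delta$ there is $\epsilon$ such that*
$$\delta\mathcal E+D_{g'}(w,w')\succeq\epsilon|\Delta\omega|^2 .$$

*Proof* We use induction on the type $q$ of $\bar g$ at $\bar w$. If $\bar w\ne\bar w'$, then $D_{g'}(w,w')\in\mathcal B$ has positive residue, and Lemma 2.1(a) gives the result.

Otherwise, make a real affine change of variables and remove affine parts, so that $\bar w=\bar w'=0$ and $\bar g$ is as in Lemma 2.5(a). This changes $\omega$ by a real invertible linear map and a controlled summand, which does not affect the assertion. Write $g_*$ for the part of $\bar g$ of weight one.

*Step 1: reduction.* Apply Lemma 2.7 over both fields, and put
$$\mathcal E_1=\mathcal E+\sum_{i\le r}(\Delta c_i)^2,\qquad\tilde\omega=\nabla\tilde g(\tilde w).$$
Nash germs are Lipschitz, so $\Delta c,\Delta E\lesssim\mathcal E_1^{1/2}$ in every joint embedding. Hence $(\tilde g,\tilde w,\mathcal E_1)$ is admissible, and $c,E,\tilde g$ are controlled by $\mathcal E_1$.

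Put $\hat w=c'+E'\tilde w$ and $\xi=w-\hat w=\Delta c+(\Delta E)\tilde w$. Taylor's formula at $\hat w$ gives
$$D_{g'}(w,w')=D_{\tilde g'}(\tilde w,\tilde w')+\big\langle\Delta\tilde\omega-\nabla(\Delta\tilde g)(\tilde w),E'^{-1}\xi\big\rangle+\xi^TQ\xi,$$
where $Q$ has entries in $\mathcal B$ and residue $\frac12\nabla^2\bar g(0)$. The entries of $\nabla(\Delta\tilde g)(\tilde w)$ lie in $\mathfrak M[\Delta\tilde g]$. By (2) and Lemma 2.1, for every $\epsilon$,
$$D_{g'}(w,w')\succeq D_{\tilde g'}(\tilde w,\tilde w')+\sum_{i\le r}a_i(\Delta c_i)^2-\epsilon\mathcal E_1-C_\epsilon|\Delta\tilde\omega|^2 .$$
Also $\omega=\nabla g(c)+E^{-T}\tilde\omega$, so $|\Delta\omega|^2\in O(\mathcal E_1+|\Delta\tilde\omega|^2)$.

We now rename $(\tilde g,\tilde w,\mathcal E_1)$ as $(g,w,\mathcal E)$. Thus $g,g'$ are reduced and $\omega_i=\omega_i'=0$ for $i\le r$. By the last two estimates, it suffices to prove
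$$\delta\mathcal E+D_{g'}(w,w')\succeq C|\Delta\omega|^2\quad\text{for all }\delta\text{ and }C.\tag{4}$$

*Step 2: two scales.* Let $g_\alpha$ denote the coefficients of $g$. Define the infinitesimal pairs
$$\tau_0=\max_{|\alpha|<1}|g_\alpha|^{1/(1-|\alpha|)},\qquad\tau_1=\max_i|w_i|^{q_i}.$$
We claim that
$$(\Delta\tau_0^{1/2})^2\in o(\mathcal E),\tag{5}$$
and that at least one of the following holds:
$$\tau_0,\tau_0'\in o(\mathcal E);\qquad\text{or}\qquad\tau_0,\tau_0'>0\ \text{ and }\ g^{[\tau_0]},\,g'^{[\tau_0']}\text{ have the same residue}.\tag{6}$$

Suppose $\tau_0>0$, and put $h=g^{[\tau_0]}$ and $T=\tau_0^{-1/d^2}$. Split the variables as $(s,v)$, where $s$ consists of the first $r$. We first show that $\nabla^2h(Ts,v)$ has bounded coefficients.

A monomial of degree at least two in $s$, other than a quadratic monomial, has weight at least $1+1/d$. Its coefficient in $h$ is therefore $\lesssim\tau_0^{1/d}=T^{-d}$, and its contribution is bounded. Consequently
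$$\nabla^2h(Ts,v)=H_0(s,v)+T\sum_{i\le r}s_iH_i(v)$$
with $H_0$ bounded. This matrix is positive semidefinite at $s=\pm e_i$. So $TH_i(v)$ is bounded at each real $v$, and interpolation bounds its coefficients.

Put $\gamma=\frac12-\frac1{d^2}$. Consider a joint embedding in which $e=\mathcal E^{1/2}/\tau_0^\gamma\ll1$. By (3), up to an affine function,
$$g'^{[\tau_0]}(u)=\lambda h(\hat Mu+\hat b),\qquad\hat M=\tau_0^{-\Lambda}M\tau_0^\Lambda,\quad\hat b=\tau_0^{-\Lambda}b .$$
The weights $1/q_i$ lie in $[1/d,1/2]$, and those with $i>r$ are at most $1/4$. Hence $\hat M-I\lesssim e$, $\hat b_v\lesssim e$ and $\hat b_s\lesssim Te$. Comparing Hessians with the bound just proved gives $g'^{[\tau_0]}-h\lesssim e$.

It follows that $\tau_0'/\tau_0-1\lesssim e$. So $\Delta\tau_0^\gamma\lesssim\mathcal E^{1/2}$ in this embedding, and the second alternative in (6) holds. The same reasoning applies with the fields interchanged.

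In every remaining joint embedding, $\tau_0^\gamma,\tau_0'^\gamma\lesssim\mathcal E^{1/2}$. Thus $\tau_0^\gamma$ is controlled by Corollary 2.1, and Lemma 2.1(d) gives (5). If all joint embeddings are of this remaining kind, then the pairs $(\tau_0^\gamma,0)$ and $(0,\tau_0'^\gamma)$ are controlled. Since $2\gamma<1$, this gives the first alternative in (6).

*Step 3: rescaling.* Choose a nonnegative pair $\tau\sim\max(\tau_0,\tau_1)$, and define the bounded pairs
$$h=g^{[\tau]},\qquad u=\tau^{-\Lambda}w,\qquad\nu=\nabla h(u).$$
If a member of $\tau$ is zero, take $h=g_*$ and $u=0$ on that side. Lemma 2.6 applies to $\bar h$ and $\bar h'$, whose parts of weight one equal $g_*$. Since $\nu_i=\nu_i'=0$ for $i\le r$, we have $\bar u_i=\bar u_i'=0$ for these $i$.

Define the real function
$$\psi(z)=D_{\bar h'}(z^\Lambda\bar u,\bar u')=\sum_{0\le\beta\le1}\psi_\beta z^\beta .$$
Here $\psi_1=g_*(\bar u)$ and $\psi_0=D_{\bar h'}(0,\bar u')$. We have $\omega_i=\tau^{1-1/q_i}\nu_i$, and only the entries with $q_i\ge4$ can be nonzero. Expanding by weights and using (1), we obtain
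$$D_{g'}(w,w')\in\sum_\beta\psi_\beta\tau^\beta\tau'^{1-\beta}+o(\tau+\tau'),\qquad|\Delta\omega|^2\in o(\tau+\tau').\tag{7}$$

We need a finer expansion when $\tau,\tau'>0$ and $\bar h=\bar h'$. In that case put
$$z=\tau/\tau',\qquad\mathcal Z=(z^{1/2}-1)^2,\qquad\mathcal F=\mathcal E/\tau'+\mathcal Z .$$
Then $(h,u,\mathcal F)$ is admissible. Indeed, $\mathcal F$ is a gauge by Corollary 2.1. Condition (3) holds with $\lambda z$, $\tau^{-\Lambda}M\tau'^\Lambda$ and $\tau^{-\Lambda}b$, because $\tau^{-\Lambda}\lesssim\tau^{-1/2}$.

Write
$$D_{g'}(w,w')/\tau'=D_{h'}(z^\Lambda u,u')=\sum_\beta b_\beta z^\beta,$$
where $b_\beta\in\mathcal B$, and $b_\beta\in\tau'^{\beta-1}\mathcal B$ for $\beta>1$. Let $N$ be a common multiple of the $q_i$, and put $t=z^{1/N}$. The remainder
$$r_\beta=z^\beta-1-2\beta(z^{1/2}-1)$$
is $(t-1)^2$ times a polynomial in $t$ of degree at most $N\max(\beta,1)-2$. Also $\mathcal Z\asymp(t-1)^2\sum_{j=0}^{N-2}t^j$. Thus $r_\beta\in O(\mathcal Z)$ for $\beta\le1$. For $\beta>1$, the relation $\tau'^{1/N}t=\tau^{1/N}$ absorbs the excess powers of $t$, giving $b_\beta r_\beta\in o(\mathcal Z)$. Hence
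$$\frac{D_{g'}(w,w')}{\tau'}\in D_{h'}(u,u')+2(z^{1/2}-1)J+\sum_{\beta\le1}\psi_\beta r_\beta+o(\mathcal Z),\tag{8}$$
where
$$J=\langle\Lambda u,\nabla h'(u)-\nabla h'(u')\rangle\in[\Delta\nu,\Delta h].$$

Lemma 2.1(c),(d) also give $|\Delta\omega|^2\in o(\tau'(\mathcal Z+|\Delta\nu|^2))$. So in this situation (4) follows if, for each $\delta$, there is $\epsilon$ with
$$\big(\delta\mathcal E+D_{g'}(w,w')\big)/\tau'\succeq\epsilon(\mathcal F+|\Delta\nu|^2).\tag{9}$$

*Step 4: comparison of the scales.*

*Case 1: $\tau_1\lesssim\tau_0$ and $\tau_1'\lesssim\tau_0'$.* Take $\tau=\tau_0$. Under the first alternative in (6), the estimates (1) and (7) put $D_{g'}(w,w')$ and $|\Delta\omega|^2$ in $o(\mathcal E)$. This proves (4).

Under the second alternative, $\bar h=\bar h'$, and $\bar h\ne g_*$ by the definition of $\tau_0$. By Lemma 2.6(b), the induction hypothesis applies to $(h,u,\mathcal F)$. By (5), $\mathcal Z\in o(\mathcal E/\tau')$. Lemma 2.1(c) then shows that all terms after the first in (8) lie in $o(\mathcal F+|\Delta\nu|^2)$. Since $\mathcal F\asymp\mathcal E/\tau'$, the induction hypothesis gives (9).

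*Case 2: $\tau_0\ll\tau_1$ and $\tau_1'\lesssim\tau_0'$, or the reverse.* In the first situation take $\tau=\tau_1$ and $\tau'=\tau_0'$. Then $\bar u\ne0$, so $\psi_1>0$. By (5),
$$0\preceq\tau'\preceq2\tau_0+2(\Delta\tau_0^{1/2})^2\in o(\mathcal E+\tau).$$
Now (1) and (7) give $D_{g'}(w,w')\in\psi_1\tau+o(\mathcal E+\tau)$ and $|\Delta\omega|^2\in o(\mathcal E+\tau)$. This proves (4). In the reverse situation, argue in the same way with the term $\psi_0\tau'$, where $\psi_0>0$.

*Case 3: $\tau_0\ll\tau_1$ and $\tau_0'\ll\tau_1'$.* Start with $\tau=\tau_1$. Then $\bar h=\bar h'=g_*$ and $\bar u,\bar u'\ne0$, so $\psi_0,\psi_1>0$. Since $g_*(z^\Lambda\bar u)=zg_*(\bar u)$ and $\bar u_i=0$ for $i\le r$, the exponents of $\psi$ belong to
$$\{0,1\}\cup\{1/4,1/6,\dots,1/d\}.$$
This set has $d/2+1\le2\kappa$ elements. This is the only place where the value of $\kappa$ matters, beyond $\kappa\ge2$.

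If $\psi$ has no positive zero, then $\psi(z)\ge\epsilon(1+z)$ for some $\epsilon$. Lemma 2.2 and (7) give $D_{g'}(w,w')\succeq\frac\epsilon2(\tau+\tau')$, and (4) follows.

Otherwise, strict convexity lets us multiply $\tau\in R$ by a real constant so that $\bar u=\bar u'=p\ne0$. Differentiating Euler's identity gives $\nabla^2g_*(p)\Lambda p=(I-\Lambda)\nabla g_*(p)\ne0$. Hence
$$\psi''(1)=\langle\Lambda p,\nabla^2g_*(p)\Lambda p\rangle>0.\tag{10}$$
The only positive zero of $\psi$ is the double zero at $1$. So $\psi(z)\ge\epsilon(z-4z^{1/4}+3)$ on $(0,\infty)$ for some $\epsilon$. By Lemma 2.2,
$$\sum_\beta\psi_\beta r_\beta=\psi(z)\succeq\epsilon(z-4z^{1/4}+3)=\epsilon\mathcal Z+2\epsilon(z^{1/4}-1)^2\succeq\epsilon\mathcal Z.\tag{11}$$

Next we adjust $\tau$ and $\tau'$ by factors of residue one so that
$$\langle\Lambda p,\nabla h(u)-\nabla h(p)\rangle=0=\langle\Lambda p,\nabla h'(u')-\nabla h'(p)\rangle.\tag{12}$$
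To do so, replace $\tau$ by $\sigma\tau$. The left side becomes a Laurent polynomial in $\sigma^{1/N}$ with bounded coefficients. Its residue is $\langle\Lambda p,\nabla g_*(\sigma^{-\Lambda}p)-\nabla g_*(p)\rangle$, which has a simple zero at $\sigma=1$ by (10). Hensel's lemma gives the required $\sigma$, and the primed side is identical. The adjustment leaves $\psi$ unchanged, so (11) still holds.

By (12),
$$\langle\Lambda p,\nabla h'(u)-\nabla h'(u')\rangle=-\langle\Lambda p,\nabla(\Delta h)(u)-\nabla(\Delta h)(p)\rangle .$$
As $u-p$ is infinitesimal, $J\in\mathfrak M[\Delta\nu,\Delta h]$. By Lemma 2.1(a),(c), the second term in (8) lies in $o(\mathcal F+|\Delta\nu|^2)$.

By (11), $\delta\mathcal E/\tau'+\psi(z)$ dominates a positive multiple of $\mathcal F$. Since $p\ne0$, Lemma 2.6(b) allows us to apply the induction hypothesis to $(h,u,\mathcal F)$, with half that multiple in place of $\delta$. This proves (9). □

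**Theorem 2.1** (Positivstellensatz for convex polynomials) *Let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$. There are finitely many semialgebraic maps $u_j,v_j:\mathbb R^n\to\mathbb R^\kappa$ such that*
$$D_f(x,y)=\sum_j\langle u_j(x),v_j(y)\rangle^2\quad\text{for all }x,y\in\mathbb R^n .$$

*Proof* Remove the affine part of $f$, so that $f\ge f(0)=0$. Suppose first that $f$ has degree at most two on some line through $0$, which we take as the first axis. From
$$0\le f(t,v)\le\tfrac12f(2t,0)+\tfrac12f(0,2v)$$
we get $f=at^2+b(v)t+c(v)$ with $a$ constant. Convexity in $v$ for all $t$ makes $b$ affine, and $b=0$ if $a=0$. Thus $f$ is the square of an affine function plus the convex polynomial $\min_tf(t,v)$. The square contributes one term of the required form.

By induction on $n$, we may therefore assume that $f$ has degree at least four on every line through $0$. Then $f>0$ away from $0$, and we use the coordinates of Lemma 2.5(b).

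We claim that $D_f(w,w')\succeq0$ for all $R,R'$ and all vector pairs $w$. If $w$ and $w'$ are bounded, apply Proposition 2.2 with $g=g'=f$ and $\mathcal E=0$.

Otherwise, repeat Step 3 and Cases 2 and 3 of that proof with $g=g'=f$, $\mathcal E=0$ and $\tau_0=\tau_0'=1$, omitting the estimates on $\omega$. Here $r=0$, and $\bar h=f_*$ whenever $1\ll\tau$. No weight exceeds one, so the expansions of $D_f$ in (7) and (8) remain valid although $\tau$ is no longer infinitesimal. In Case 3, $\mathcal Z$ is a gauge by definition, and $(h,u,\mathcal Z)$ is admissible because $h'=zh(z^{-\Lambda}\,\cdot\,)$. Proposition 2.2 replaces the induction hypothesis. Each case gives $D_f(w,w')\succeq0$.

We finish with the compactness argument underlying [11, Theorem 3.10]. Take two ultrafilters of semialgebraic subsets of $\mathbb R^n$. Let $R,R'$ be the real closed fields of germs of semialgebraic functions along them, and let $w,w'$ be the germs of the identity map. The certificate for $D_f(w,w')\succeq0$ depends on finitely many linear relations between germs. It therefore gives an identity of the required form on a product $X\times Y$ of members of the two ultrafilters.

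The space of pairs of ultrafilters is compact, so finitely many such products cover $\mathbb R^n\times\mathbb R^n$. Refine them to a partition into products, extend the maps on each factor by zero, and add the identities. □

For a finite family $U$ of semialgebraic maps $\mathbb R^n\to\mathbb R^\kappa$, define
$$\Sigma_U=\Big\{\sum_{u\in U}u^TW_uu:\ W_u\in S_+^\kappa\Big\}.$$
This is a cone of nonnegative functions in a finite-dimensional space. Membership of a polynomial of degree at most $d$ is expressed by finitely many linear equations in its coefficients and the matrices $W_u$.

We also use the Frank–Wolfe type theorem of [22]. A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.

**Corollary 2.2** (Nonnegativity characterization) *Let $g_0,\dots,g_s$ be convex polynomials of degree at most $d$. There is a finite family $U$ such that the following hold for every $p=\sum_i\alpha_ig_i+p_0$ with $\alpha_i\ge0$.*

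- (a) *If $p_0$ is affine, then $p\ge0$ on $\mathbb R^n$ if and only if $p\in\Sigma_U$.*
- (b) *If $p_0$ is SOS-convex of degree at most $d$, then $p\ge0$ on $\mathbb R^n$ if and only if $p\in\Sigma_U+\Sigma_d^2$.*

*Proof* Let $U$ consist of a nonzero constant map and the maps $u_j$ of Theorem 2.1 for all the $g_i$. If $p\ge0$, it has a minimizer $y$, and
$$p=p(y)+\sum_i\alpha_iD_{g_i}(\cdot,y)+D_{p_0}(\cdot,y).$$
The first two terms belong to $\Sigma_U$. The last is zero in (a) and SOS in (b). The converses are clear. □

## 3 Exact Conic Programming Relaxations with Small Blocks

Consider the program
$$\inf_{x\in\mathbb R^n}\{f(x):G(x)\in-K\}.\tag{P}$$
We assume that $f=f^1+f^2$ and $G=G^1+G^2$, where all four summands have degree at most $d$, and:

- $f^1$ is convex, and $G^1$ is $P$-convex for a polyhedral cone $P\subseteq K$;
- $f^2$ is SOS-convex, and $G^2$ is $K$-SOS-convex.

Let $a_1,\dots,a_s$ generate $P^\oplus$. Let $U$ be the family of Corollary 2.2 for $g_0=f^1$ and $g_i=\langle a_i,G^1\rangle$. It depends only on $f^1$, $G^1$ and $P$. In particular, the same family works when affine functions are added to the objective and the constraints. Put
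$$\mathcal C=\begin{cases}\Sigma_U&\text{if }f^2\text{ and }G^2\text{ are affine},\\ \Sigma_U+\Sigma_d^2&\text{otherwise}.\end{cases}$$
The relaxation is
$$\sup_{\mu\in\mathbb R,\ \lambda\in K^\oplus}\{\mu:f+\langle\lambda,G\rangle-\mu\in\mathcal C\}.\tag{RP}$$
In the first case, (RP) is a conic linear program over $K^\oplus$ and finitely many copies of $S_+^\kappa$.

**Theorem 3.1** (Exact relaxation) *Suppose that (P) has the form above and is feasible. If $\Omega=(f,G)(\mathbb R^n)+(\mathbb R_+\times K)$ is closed, then $\inf(\mathrm P)=\sup(\mathrm{RP})$.*

*Proof* Since $K^\oplus\subseteq P^\oplus$, each $\lambda\in K^\oplus$ is a nonnegative combination of the $a_i$. Corollary 2.2 therefore gives
$$f+\langle\lambda,G\rangle-\mu\in\mathcal C\iff f+\langle\lambda,G\rangle-\mu\ge0\text{ on }\mathbb R^n.\tag{13}$$
Evaluating at feasible points shows that $\sup(\mathrm{RP})\le\inf(\mathrm P)$.

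For the converse we use the separation argument of [1]. Let $\mu<\inf(\mathrm P)$. Then $(\mu,0)$ lies outside the closed convex set $\Omega$. Strong separation gives $(\alpha,\lambda)\in\mathbb R_+\times K^\oplus$ with
$$\alpha(f-\mu)+\langle\lambda,G\rangle>0\quad\text{on }\mathbb R^n.$$
Evaluation at a feasible point shows that $\alpha>0$. By (13), $(\mu,\lambda/\alpha)$ is feasible for (RP). □

When $f^1=0$ and $G^1=0$, we may take $\Sigma_U=\mathbb R_+$, and we recover [1, Theorem 3.1].

**Corollary 3.1** (Polyhedral cones, without qualification) *Let $K$ be polyhedral, let $f$ be convex and let $G$ be $K$-convex, both of degree at most $d$. If (P) is feasible, then*
$$\inf(\mathrm P)=\sup_{\mu\in\mathbb R,\ \lambda\in K^\oplus}\{\mu:f+\langle\lambda,G\rangle-\mu\in\Sigma_U\}.$$
*The right side is a semidefinite program with blocks of order at most $\lfloor d/4\rfloor+1$.*

*Proof* Take $P=K$, $f^2=0$ and $G^2=0$. The set $\Omega$ is a projection of a set defined by finitely many convex polynomial inequalities. By [22], the squared distance from any point to $\Omega$ is attained. So $\Omega$ is closed, as in [1, Corollary 3.3], and Theorem 3.1 applies. □

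**Corollary 3.2** (Exact second-order cone relaxation) *Let $f,g_1,\dots,g_m$ be convex polynomials of degree at most six, and suppose that the system $g_i(x)\le0$, $i=1,\dots,m$, is feasible. Let $U$ be given by Corollary 2.2 with $d=6$. Then*
$$\inf\{f(x):g_i(x)\le0\text{ for all }i\}=\sup_{\mu\in\mathbb R,\ \lambda\ge0}\Big\{\mu:f+\sum_i\lambda_ig_i-\mu\in\Sigma_U\Big\},$$
*and the right side is a second-order cone program.*

*Proof* Apply Corollary 3.1. Here $\kappa=2$, and $S_+^2$ is linearly isomorphic to the three-dimensional second-order cone. □

**Theorem 3.2** (Attainment) *Suppose that (P) has the form above, that $\inf(\mathrm P)$ is finite, and that $G(x_0)\in-\operatorname{int}K$ for some $x_0$. Then $\inf(\mathrm P)=\max(\mathrm{RP})$.*

*Proof* Lagrange duality under Slater's condition gives $\lambda\in K^\oplus$ with $f+\langle\lambda,G\rangle\ge\inf(\mathrm P)$ on $\mathbb R^n$. Apply (13), whose proof did not use closedness. □

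## 4 Conic Representations with Small Blocks

Call a set *$\kappa$-representable* if it is a linear image of the solution set of finitely many linear matrix inequalities of order at most $\kappa$. In the terminology of [8], its semidefinite extension degree is at most $\kappa$. This class is closed under finite intersections, affine images and preimages, and duality of cones [11, Lemma 1.4 and Proposition 1.7].

**Theorem 4.1** *The epigraph of every convex polynomial of degree at most $d$ is $\kappa$-representable. More generally, let $G$ be polyhedrally $K$-convex of degree at most $d$. Then there is a $\kappa$-representable set $E$ such that*
$$y-G(x)\in K\iff(x,y-k)\in E\ \text{ for some }k\in K .$$

*Proof* Let $g$ be a convex polynomial of degree at most $d$, and take $U$ from Corollary 2.2. The affine functions nonnegative on its epigraph form the cone
$$Q=\{(c,a,b):b\ge0,\ c+\langle a,\cdot\rangle+bg\in\Sigma_U\}.$$
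This cone is $\kappa$-representable, and so is $Q^\oplus$. The epigraph is closed and convex, so it equals $\{(x,t):(1,x,t)\in Q^\oplus\}$.

Now let $G$ be $P$-convex, with $P\subseteq K$ polyhedral and $P^\oplus$ generated by $a_1,\dots,a_s$. The set
$$E=\{(x,y):y-G(x)\in P\}=\{(x,y):\langle a_i,G(x)\rangle\le\langle a_i,y\rangle,\ i=1,\dots,s\}$$
is $\kappa$-representable by the first part. The equivalence follows from $P+K=K$. □

Thus, for convex $f$ and polyhedrally $K$-convex $G$ of degree at most $d$, problem (P) itself can be rewritten as a conic linear program over $K$ and copies of $S^\kappa_+$, with no regularity condition. In particular, every set defined by finitely many convex polynomial inequalities of degree at most six is second-order cone representable.

## 5 Conclusions

Feasible programs with a convex polynomial objective and convex polynomial inequality constraints have exact semidefinite relaxations whose block order depends only on the degree. Up to degree six, second-order cones suffice. For a general cone $K$, the relaxation also involves $K^\oplus$, and it is exact for polyhedrally $K$-convex maps under a closedness or Slater condition.

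We have not bounded the number of blocks or treated all $K$-convex maps for nonpolyhedral $K$. The order two is optimal for $d=4$ and $d=6$ in Theorem 4.1, since blocks of order one describe only polyhedra. We do not claim that $\lfloor d/4\rfloor+1$ is optimal for $d\ge8$.
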